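# Weak Compactness and the Converse of Moreau's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Moreau, two proper lower semicontinuous convex functions obey the subdifferential sum rule as soon as the inf-convolution of their conjugates is exact. Ernst and Théra determined when the converse holds for a given closed convex subset of a Euclidean space. We study functions and sets in an arbitrary Banach space $X$. Let $C$ and $D$ be intersecting closed convex sets with the strong conical hull intersection property. We prove that the converse holds for all pairs of functions with domains $C$ and $D$ if and only if $C-D$ generates, as a cone, a closed subspace, or $C\cap D$ is weakly compact. For any closed convex set $C$, the converse holds for all pairs whose first function has domain $C$ if and only if every closed convex $K\subset C$ with $\mathbb R_+(C-K)\ne X$ is weakly compact. If $C$ has nonempty interior or a proper affine hull, the converse holds for all pairs of sets $(C,D)$ exactly when every closed convex subset of the boundary of $C$ is weakly compact or lies in a line. An example in James' space shows that this last criterion fails for general $C$. Finally, we characterize the individual functions on a Euclidean space for which the converse holds.

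**Key words.** subdifferential sum rule, strong conical hull intersection property, exact infimal convolution, qualification conditions, weak compactness

**AMS subject classifications.** 90C46, 46N10, 46B10, 52A41

## 1. Introduction

This article compares a local and a global form of convex duality. Let $X$ be a real Banach space with closed unit ball $B$, and let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions on $X$. All convex sets are assumed nonempty. By a *pair* we mean two functions $f,g\in\Gamma_0(X)$ whose domains meet. The pair obeys the *sum rule* if

$$\partial(f+g)(x)=\partial f(x)+\partial g(x)\qquad\forall x\in X. \tag{1.1}$$

It is *exact* if the Fenchel conjugates satisfy

$$(f+g)^*(u)=\min_{c\in X^*}\big(f^*(c)+g^*(u-c)\big)\qquad\forall u\in X^*. \tag{1.2}$$

Equivalently, the inf-convolution $f^*\square g^*$ is weak\* lower semicontinuous and is attained wherever it is finite. Relation (1.1) provides a Lagrange multiplier for the minimization of $f+g-u$ whenever this problem has a solution. Relation (1.2) provides one whenever the problem has a finite value.

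A closed convex set $C$ is identified with its indicator function $\iota_C$. We write $\sigma_C=\iota_C^*$ and $N_C=\partial\iota_C$. For a pair of sets, (1.1) reads

$$N_{C\cap D}(x)=N_C(x)+N_D(x)\qquad\forall x\in C\cap D,$$

and is known as the *strong conical hull intersection property* (strong CHIP).

Moreau's theorem [11] states that (1.2) implies (1.1); see [3, 5] for formulations in terms of the epigraphs of the conjugates. The converse holds for cones [2, 4] and for sublinear functions [5]. There are also two general reasons for it to hold. The first is that (1.2) may be true outright. By the theorem of Attouch and Brezis [1], this is so when $C=\operatorname{dom}f$ and $D=\operatorname{dom}g$ satisfy

$$\operatorname{cone}(C-D):=\mathbb R_+(C-D)\ \text{ is a closed linear subspace of }X. \tag{1.3}$$

The second is that every finite infimum may be attained, as happens when $C\cap D$ is weakly compact (see [7, Proposition 2.1] and [10] for sets).

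Ernst and Théra [7] asked for the best conditions under which the converse holds, and answered the question for sets in Euclidean spaces. Given $C$, they proved that every pair $(C,D)$ with the strong CHIP is exact if and only if the boundary of $C$ contains no half-strip. In [8] they showed that an interiority condition is, in a certain sense, necessary for (1.1) and (1.2) in Banach spaces. The converse of Moreau's theorem raises a different difficulty, because a counterexample must violate (1.2) while keeping (1.1) at every point.

Our main result says that, for closed domains with the strong CHIP, the two reasons above are the only ones. For such $C$ and $D$, in any Banach space, (1.1) implies (1.2) for all functions with these domains if and only if (1.3) holds or $C\cap D$ is weakly compact (Theorem 3.1). The counterpart for sets admits one further case, that of an intersection contained in a line (Theorem 3.2).

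As in [7], the obstruction is placed at infinity. The failure of (1.3) gives a series of continuous functionals whose sum has no continuous linear minorant. The failure of weak compactness gives a sequence which escapes from every point. We build two functions which involve only finitely many partial sums of the series at each common point of their domains, and the whole series along the escaping sequence.

The paper is organized as follows. Section 2 records the sufficient conditions, and section 3 proves their necessity. In section 4 only the closed convex set $C$ is fixed. We obtain a criterion for functions with domain $C$, valid for every such $C$. We also extend the half-strip theorem to all Banach spaces, for sets with nonempty interior or a proper affine hull, and show that the resulting boundary criterion fails for general sets. Section 5 treats a fixed function on a Euclidean space.

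## 2. Pairs for which the converse holds

The following proposition is essentially known. Its cases (ii) and (iii) follow the argument of [7, Lemma 2.2].

**Proposition 2.1.** *A pair $(f,g)$ which obeys the sum rule is exact in each of the following cases:*

(i) *$\operatorname{cone}(\operatorname{dom}f-\operatorname{dom}g)$ is a closed subspace;*

(ii) *for every $u\in X^*$, the sublevel sets of $f+g-u$ are weakly compact;*

(iii) *$f=\iota_C$, $g=\iota_D$, and $C\cap D$ lies in a line.*

*Proof of Proposition 2.1.* Case (i) is the theorem of [1]. In the other cases, note that the inequality $\le$ in (1.2) always holds with an infimum, so we may assume that $(f+g)^*(u)<+\infty$. Then $f+g-u$ attains its minimum at some point $x$. By (1.1) there is $c\in\partial f(x)$ with $u-c\in\partial g(x)$. Hence

$$f^*(c)+g^*(u-c)=u(x)-f(x)-g(x)=(f+g)^*(u).\qquad\square$$

## 3. Pairs without a weakly compact intersection

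**Theorem 3.1.** *Let $(C,D)$ be a pair of closed convex subsets of a Banach space, with the strong CHIP. The following statements are equivalent:*

(i) *every pair $(f,g)$ with $\operatorname{dom}f=C$ and $\operatorname{dom}g=D$ which obeys the sum rule is exact;*

(ii) *$\operatorname{cone}(C-D)$ is a closed subspace, or $C\cap D$ is weakly compact.*

**Theorem 3.2.** *Under the same hypotheses, the following statements are equivalent:*

(i) *every pair of closed convex sets $C'\subset C$, $D'\subset D$ which has the strong CHIP and satisfies $\operatorname{cone}(C'-D')=\operatorname{cone}(C-D)$ is exact;*

(ii) *$\operatorname{cone}(C-D)$ is a closed subspace, or $C\cap D$ is weakly compact, or $C\cap D$ lies in a line.*

In both theorems, (ii) implies (i) by Proposition 2.1. The reverse implications rest on the same construction.

### 3.1. Construction and properties of the functions $\varphi$ and $\psi$

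We begin with the classical successive approximation step of the open mapping theorem.

**Lemma 3.3.** *Let $A_1,A_2$ be bounded closed convex subsets of a Banach space $Y$. If the closure of $E=A_1-A_2$ is a neighborhood of $0$, then so is $E$.*

*Proof of Lemma 3.3.* Suppose that $\overline E$ contains the ball of radius $2r$, and let $\|y_0\|\le r$. Choose successively $e_m\in E$ so that $y_m=2y_{m-1}-e_m$ has norm at most $r$. Then $y_0=\sum_{m\ge1}2^{-m}e_m$. This sum lies in $E$, since $A_1$ and $A_2$ are stable under infinite convex combinations. $\square$

Call a finite set $\Xi\subset X^{**}$ *attached to $K$* if it lies in the weak\* closure of a bounded subset of $K$. Put $\Xi_\perp=\{v\in X^*:\xi(v)=0\ \ \forall\xi\in\Xi\}$.

**Lemma 3.4.** *Let $C,D$ be closed convex sets for which (1.3) fails, let $0\in K=C\cap D$, and let $\Xi$ be attached to $K$. There is a sequence $(v_j)_{j\ge1}$ in $\Xi_\perp$ such that*

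$$v_j\le4^{-j}\quad\text{on }E_j:=(C\cap jB)-(D\cap jB), \tag{3.1}$$

*and such that, with $W(z)=\sum_jv_j(z)$,*

$$\text{no }c\in X^*\text{ satisfies }c\le W\text{ on }C-D. \tag{3.2}$$

By (3.1), the series converges in $[-\infty,+\infty)$ on $C-D$, and in particular on $C$. It converges in $(-\infty,+\infty]$ on $D$. Thus $W(a-b)=W(a)-W(b)$ for $a\in C$ and $b\in D$. Also,

$$|v_j|\le4^{-j}\quad\text{on }K\cap jB. \tag{3.3}$$

*Proof of Lemma 3.4.* Let $Z=\operatorname{cone}(C-D)$, and let $Y$ be its closed linear span.

Suppose first that $Z$ is not dense in $Y$. By separation, some $w\in X^*$ is nonpositive on $Z$ and negative at some $z_0\in C-D$. As $\pm K\subset Z$, the functional $w$ vanishes on $K$, so $w\in\Xi_\perp$. Take $v_j=w$ for all $j$. Then $W(z_0)=-\infty$, which gives (3.2).

Suppose now that $Z$ is dense in $Y$. We claim that, for all $j$ and all $\delta,M>0$,

$$\text{some }v\in\Xi_\perp\text{ satisfies }\ \sup_{E_j}v\le\delta\ \text{ and }\ \|v|_Y\|\ge M. \tag{3.4}$$

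The sets $E_j$ increase, so we may assume that $\Xi$ lies in the weak\* closure of $K\cap jB$. Since $Z\ne Y$, Lemma 3.3 gives $y\in Y\setminus\overline{E_j}$ with $\|y\|\le\delta/M$. Separation gives $v\in X^*$ with $\sup_{E_j}v<v(y)=\delta$. Then $\|v|_Y\|\ge M$, and $|\xi(v)|\le\delta$ for $\xi\in\Xi$.

Choose in $\Xi$ a basis $(\xi_l)$ of its span, and biorthogonal elements $u_l\in X^*$. The functional $v'=v-\sum_l\xi_l(v)u_l$ lies in $\Xi_\perp$, and $\|v-v'\|\le\kappa\delta$ with $\kappa=\sum_l\|u_l\|$. Hence

$$\sup_{E_j}v'\le(1+2j\kappa)\delta,\qquad\|v'|_Y\|\ge M-\kappa\delta.$$

As $\delta$ and $M$ are arbitrary, (3.4) follows.

We now choose inductively $v_n\in\Xi_\perp$ satisfying (3.1), and nonzero $z_n\in C-D$, such that

$$v_n(z_m)\le2^{-n}\|z_m\|\quad(m<n),\qquad(v_1+\dots+v_n)(z_n)<-(n+1)\|z_n\|.$$

The points $z_1,\dots,z_{n-1}$ lie in some $E_j$ with $j\ge n$. So (3.4) provides $v_n$ which satisfies (3.1) and the first condition, and for which $\|(v_1+\dots+v_n)|_Y\|>n+1$. The density of the cone $Z$ in $Y$ then provides $z_n$. We obtain $W(z_n)\le-n\|z_n\|$ for all $n$, and (3.2) follows. $\square$

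We turn to the lack of compactness. Call a sequence $(x_i)$ *escaping* if there is a continuous convex function $k:X\to(0,+\infty)$, with $k(0)<1$, which has the following property. For all $a\in X$ and $s\in\mathbb R$ there is $L\ge0$ such that

$$\limsup_{i\to\infty}k\big((1-st)x_i+ta\big)\le Lt\qquad\text{for all small }t\ge0. \tag{3.5}$$

For instance, $(x_i)$ is escaping if $\ell(x_i)\to+\infty$ for some $\ell\in X^*$: take $k=\frac12\exp(-\ell)$. If $(x_i)$ is escaping, then so is $(x_i/2)$, with the function $x\mapsto k(2x)$.

**Lemma 3.5.** *Let $K$ be a closed convex set which contains $0$ and is not weakly compact. There is a set $\Xi$ attached to $K$ with the following property. For each sequence $(v_j)$ in $\Xi_\perp$ satisfying (3.3), there is an escaping sequence $(x_i)$ such that*

$$2x_i\in K,\qquad\lim_{i\to\infty}\sum_j2^j|v_j(x_i)|=0. \tag{3.6}$$

*If $K$ does not lie in a line, one can also arrange that $u(x_i)\to1$ for some $u\in X^*$.*

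*Proof of Lemma 3.5.* Suppose that $K$ is bounded. By Šmulian's theorem [6, Theorem V.6.2], there is a decreasing sequence of nonempty closed convex sets $K_n\subset K$ with empty intersection. Pick $y_m\in K_m$, and let $\xi$ be a weak\* cluster point of $(y_m)$ in $X^{**}$. Then $\xi\notin X$, for otherwise $\xi$ would belong to every $K_n$. Put $\Xi=\{\xi\}$, and choose $u\in X^*$ with $\xi(u)=2$.

Given $(v_j)$, choose $m_i\ge i$ such that

$$|u(y_{m_i})-2|+\sum_{j\le i}2^j|v_j(y_{m_i})|\le\frac1i,$$

and set $x_i=y_{m_i}/2$. For large $i$, (3.3) bounds the terms of (3.6) with $j>i$ by a total of $2^{-i}$. So (3.6) holds, and $u(x_i)\to1$. The function

$$k(x)=\varepsilon\sum_n2^{-n}\operatorname{dist}(2x,K_n)$$

is convex, Lipschitz and strictly positive, and $k(0)<1$ for small $\varepsilon>0$. Since $k(x_i)\to0$ and $(x_i)$ is bounded, (3.5) holds.

Suppose that $K$ is unbounded. Choose unit vectors $e_m$ with $me_m\in K$, and a weak\* cluster point $\xi$ of $(e_m)$. If $K$ lies in a line, put $p=0$ and $u=0$. Otherwise choose $p\in K\setminus\mathbb R\xi$, and $u\in X^*$ with $u(p)=4$ and $\xi(u)=0$. Put $\Xi=\{\xi,p\}$.

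Given $(v_j)$, choose $m_i\ge i$ such that

$$|u(e_{m_i})|+\sum_{j\le i}2^j|v_j(e_{m_i})|\le\frac1{i^2},$$

and set $x_i=(p+ie_{m_i})/4$. Since $ie_{m_i}\in K\cap iB$ and $v_j(p)=0$, relation (3.6) follows as before. Also $u(x_i)\to1$ if $K$ does not lie in a line. The sequence $(x_i)$ is unbounded, so by the uniform boundedness principle some $\ell\in X^*$ tends to $+\infty$ along a subsequence. This subsequence is escaping. $\square$

Now fix a convex set $K\ni0$, an escaping sequence $(x_i)$ with its function $k$, and functionals $W_n\in X^*$. Assume that

$$W(x)=\lim_nW_n(x)\in\mathbb R\quad\text{and}\quad2^n\big(W_n(x)-W(x)\big)\to0\qquad\forall x\in K, \tag{3.7}$$

$$\eta_i:=\sup_n|W_n(x_i)|\to0. \tag{3.8}$$

Define two functions of $\Gamma_0(X)$ by

$$\varphi=\sup_{n\ge1}\big(W_n+2^{1-n}k-4^{-n}\big),\qquad\psi=\sup_{n\ge1}\big(-W_n+2^{1-n}k-4^{-n}\big). \tag{3.9}$$

**Lemma 3.6.** *The function $\varphi$ has the following properties. So does $\psi$, with $-W_n$ and $-W$ in place of $W_n$ and $W$.*

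(a) *$\varphi(0)<1$, $\varphi>W$ on $K$, and $\varphi(a)<+\infty$ whenever $\sup_nW_n(a)<+\infty$.*

(b) *For each $x\in K$ there is a continuous convex function $\varphi_x\le\varphi$ such that, for each $y\in K$, the functions $\varphi_x$ and $\varphi$ agree at $x+t(y-x)$ for all small $t\ge0$.*

(c) *If $a\in X$ and $s,r\in\mathbb R$, with $r>\limsup_nW_n(a)$, then*

$$\limsup_{i\to\infty}\varphi\big((1-st)x_i+ta\big)\le rt\qquad\text{for all small }t>0.$$

*Proof of Lemma 3.6.* Write $T_n=W_n+2^{1-n}k-4^{-n}$. Since $T_n\le W_n+k^2$, the first and last assertions of (a) hold. For $x\in K$, (3.7) gives

$$T_n(x)-W(x)=2^{-n}\big(2k(x)+o(1)\big).$$

As $k(x)>0$, the numbers $T_n(x)$ tend to $W(x)$ and eventually exceed it. This completes (a).

It also shows that, for some $N$, the functions $\varphi_x=\max_{n\le N}T_n$ and $\rho=\sup_{n>N}T_n$ satisfy $\rho(x)<\varphi_x(x)$. The function $\rho$ is convex and finite on $K$, and $\varphi_x$ is continuous. So for $y\in K$ and small $t\ge0$,

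$$\rho\big(x+t(y-x)\big)\le(1-t)\rho(x)+t\rho(y)<\varphi_x\big(x+t(y-x)\big).$$

Since $\varphi=\max(\varphi_x,\rho)$, this proves (b).

Finally, (3.5) and (3.8) give, for small $t>0$,

$$\limsup_i\varphi\big((1-st)x_i+ta\big)\le\sup_n\Big(t\big(W_n(a)+2^{1-n}L\big)-4^{-n}\Big).$$

We have $W_n(a)+2^{1-n}L\le r$ for all but finitely many $n$. Each of the finitely many remaining terms is at most $rt$ for small $t$, because of its summand $-4^{-n}$. This proves (c). $\square$

### 3.2. The main results

*Proof of Theorem 3.1.* Assume that (ii) fails, and translate so that $0\in K=C\cap D$. Take $\Xi$ from Lemma 3.5, then $(v_j)$ from Lemma 3.4, and then $(x_i)$ from Lemma 3.5. Put $W_n=v_1+\dots+v_n$. Relations (3.3) and (3.6) imply (3.7) and (3.8). Define

$$f=\iota_C+\varphi,\qquad g=\iota_D+\psi.$$

By (3.1) and Lemma 3.6(a), $\operatorname{dom}f=C$ and $\operatorname{dom}g=D$.

We first check the sum rule. Let $x\in K$ and $x^*\in\partial(f+g)(x)$. By Lemma 3.6(b) and convexity, $x$ minimizes $\varphi_x+\psi_x-x^*$ on $K$. Since $\varphi_x$ and $\psi_x$ are continuous, and $(C,D)$ has the strong CHIP,

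$$x^*\in\big(\partial\varphi_x(x)+N_C(x)\big)+\big(\partial\psi_x(x)+N_D(x)\big).$$

As $\varphi_x\le\varphi$ with equality at $x$, the first bracket is contained in $\partial f(x)$. Likewise the second is contained in $\partial g(x)$. This proves (1.1), the other inclusion being trivial.

Suppose that $(f,g)$ is exact. By Lemma 3.6(a), $f+g\ge0$. So (1.2) at $u=0$ gives $c\in X^*$ with $f^*(c)+g^*(-c)\le0$, that is,

$$c(x-y)\le f(x)+g(y)\qquad\forall x,y\in X. \tag{3.10}$$

Let $a\in C$ and $b\in D$, and take real numbers $r>W(a)$ and $r'>-W(b)$. Insert $x=(1-t)x_i+ta\in C$ and $y=(1-t)x_i+tb\in D$ in (3.10). For small $t>0$, letting $i\to\infty$ and using Lemma 3.6(c), we obtain

$$t\,c(a-b)\le t(r+r').$$

Hence $c\le W$ on $C-D$, which contradicts (3.2). $\square$

To obtain sets, we use $\varphi$ and $\psi$ as constraints.

**Proposition 3.7.** *Let $(C,D)$ have the strong CHIP, with $0\in K=C\cap D$. Let $(x_i)$ be an escaping sequence with $2x_i\in K$, let $u\in X^*$ satisfy $u(x_i)\to1$, and let $(W_n)$ satisfy (3.7) and (3.8). Put*

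$$C'=\{x\in C:u(x)+\varphi(x)\le1\},\qquad D'=\{x\in D:u(x)+\psi(x)\le1\}.$$

*Then $(C',D')$, $(C,D')$ and $(C',D)$ have the strong CHIP. Moreover:*

(a) *if $W=0$ on $K$ and $(C,D')$ is exact, then some $c\in X^*$ satisfies $c\le0$ on $C$ and $c\ge\liminf_nW_n$ on $D$;*

(b) *if $W$ takes both signs on $K$ and $(C',D')$ is exact, then some $c\in X^*$ satisfies $c\le\limsup_nW_n$ on $C$ and $c\ge\liminf_nW_n$ on $D$.*

*Proof of Proposition 3.7.* Let $x\in C'\cap D'$, and put $P=\{u+\varphi_x\le1\}$ and $Q=\{u+\psi_x\le1\}$. These closed convex sets have $0$ in their interiors, and $C'\subset C\cap P$, $D'\subset D\cap Q$. By Lemma 3.6(b), every segment from $x$ to a point of $K\cap P\cap Q$ has an initial part in $C'\cap D'$. Therefore

$$N_{C'\cap D'}(x)\subset N_{K\cap P\cap Q}(x)=N_C(x)+N_P(x)+N_D(x)+N_Q(x)\subset N_{C'}(x)+N_{D'}(x).$$

The other two pairs are treated in the same way, with $P=X$ or $Q=X$.

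Next let $a\in C$ and $s\in\mathbb R$. For small $t>0$, the point $(1-st)x_i+ta$ is a convex combination of $0$, $2x_i$ and $a$, so it lies in $C$. If $s>u(a)+\limsup_nW_n(a)$, we can apply Lemma 3.6(c) with some $r<s-u(a)$. It shows that

$$(1-st)x_i+ta\in C'\quad\text{for each small }t>0\text{ and all large }i. \tag{3.11}$$

The same holds for $D'$ when $a\in D$ and $s>u(a)-\liminf_nW_n(a)$.

Write $A=C$ in case (a) and $A=C'$ in case (b). On $K$ we have $\psi>0$ in case (a), and $\varphi+\psi>0$ in case (b). In both cases, $u\le1$ on $A\cap D'$. Exactness thus gives $u=c_1+c_2$, where the nonnegative numbers

$$\alpha=\sigma_A(c_1),\qquad\beta=\sigma_{D'}(c_2)$$

satisfy $\alpha+\beta\le1$. Relation (3.11) and its analogue, with $a=0$ and $s=1$, yield $\limsup_ic_1(x_i)\le\alpha$ and $\limsup_ic_2(x_i)\le\beta$. Since $u(x_i)\to1$, it follows that

$$c_1(x_i)\to\alpha,\qquad c_2(x_i)\to\beta,\qquad\alpha+\beta=1.$$

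Now evaluate $c_1$ at the points (3.11) and let $i\to\infty$. This gives $(1-st)\alpha+tc_1(a)\le\alpha$. Arguing likewise for $c_2$, we obtain

$$c_1(a)\le s\alpha\qquad\text{if }a\in C,\ s>u(a)+\limsup_nW_n(a), \tag{3.12}$$

$$c_2(b)\le s\beta\qquad\text{if }b\in D,\ s>u(b)-\liminf_nW_n(b). \tag{3.13}$$

In case (a), $2x_i\in A$ gives $2\alpha\le\alpha$. So $\alpha=0$ and $\beta=1$, and $c=c_1$ has the required properties by (3.13).

In case (b), adding (3.12) and (3.13) at a point $x\in K$ gives $(\alpha-\beta)W(x)\ge0$. Hence $\alpha=\beta=\frac12$, and $c=2c_1-u=u-2c_2$ has the required properties. $\square$

*Proof of Theorem 3.2.* Assume that (ii) fails. Choose $(W_n)$ and $(x_i)$ as in the proof of Theorem 3.1. Since $K$ does not lie in a line, we may also assume that $u(x_i)\to1$ for some $u\in X^*$.

If $W(q)\ne0$ for some $q\in K$, replace $C$, $D$, $x_i$, $u$ by $C-q/2$, $D-q/2$, $x_i/2$, $2u$, keeping the same $W_n$. The new intersection contains $\pm q/2$ and the old points $x_i$. Relation (3.2) and the hypotheses of Proposition 3.7 persist. So do the bounds $\sup_nW_n<+\infty$ on $C$ and $\inf_nW_n>-\infty$ on $D$. We may thus assume that $W$ either vanishes on $K$ or takes both signs there.

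By Lemma 3.6(a) and convexity, small positive multiples of each point of $C$ lie in $C'$, and similarly for $D$. So the difference of each of the three pairs in Proposition 3.7 generates $\operatorname{cone}(C-D)$. It remains to show that one of these pairs is not exact.

If $W$ takes both signs, $(C',D')$ is not exact, by part (b) and (3.2). Suppose that $W=0$ on $K$, and that $(C,D')$ and $(C',D)$ are both exact. Part (a) gives $c$ with $c\le0$ on $C$ and $c\ge W$ on $D$. Exchanging $C$ with $D$ and $W_n$ with $-W_n$, we also get $c'$ with $c'\le W$ on $C$ and $c'\ge0$ on $D$. Then $c+c'\le W$ on $C-D$, contrary to (3.2). $\square$

In particular, the reflexivity assumed in [7, Proposition 2.1] cannot be weakened.

**Corollary 3.8.** *A Banach space is reflexive if and only if every pair of bounded closed convex sets with the strong CHIP is exact.*

*Proof of Corollary 3.8.* In a reflexive space, apply Proposition 2.1(ii). Otherwise take $w\in X^*\setminus\{0\}$, and apply Theorem 3.2 to $C=B\cap\{w\le0\}$ and $D=B\cap\ker w$. This pair has the strong CHIP because $D\subset C$. Moreover, $\operatorname{cone}(C-D)$ is a half-space, and $D$ is the unit ball of a nonreflexive space. $\square$

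## 4. Convex sets and their marginal subsets

We now fix one closed convex set $C$, as in [7]. Call a closed convex set $K\subset C$ *marginal* if $\operatorname{cone}(C-K)\ne X$. A marginal set lies in the boundary of $C$.

Conversely, every closed convex subset of the boundary is marginal when

$$\operatorname{int}C\ne\emptyset\qquad\text{or}\qquad\operatorname{aff}C\ne X. \tag{4.1}$$

Here $\operatorname{aff}C$ is the affine hull, not its closure. In the first case the assertion follows by separating the subset from $\operatorname{int}C$. In the second case $\operatorname{cone}(C-C)\ne X$. Condition (4.1) holds for every convex subset of a Euclidean space. By Baire's theorem, it also holds for every centrally symmetric closed convex subset of a Banach space.

**Theorem 4.1.** *For any closed convex subset $C$ of a Banach space, the following statements are equivalent:*

(i) *every pair $(f,g)$ with $\operatorname{dom}f=C$ which obeys the sum rule is exact;*

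(ii) *every marginal subset of $C$ is weakly compact.*

**Theorem 4.2.** *For a closed convex subset $C$ of a Banach space which satisfies (4.1), the following statements are equivalent:*

(i) *every pair of sets $(C,D)$ with the strong CHIP is exact;*

(ii) *every closed convex subset of the boundary of $C$ is weakly compact or lies in a line.*

In a Euclidean space, a closed convex set is bounded or lies in a line exactly when it contains no half-strip. So Theorem 4.2 contains the main theorem of [7]. Both proofs use the following lemma.

**Lemma 4.3.** *Let $w\in X^*$ and $e\in X$ satisfy $w\le0$ on $C$ and $w(e)=1$. Let $K\subset C\cap\ker w$ be closed and convex, and put $D=K+\mathbb R_+e$. Then $D$ is closed, $C\cap D=K$, and*

$$N_K(x)=\mathbb R_+w+N_D(x)\qquad\forall x\in K. \tag{4.2}$$

*The pair $(C,D)$ has the strong CHIP and does not satisfy (1.3).*

*Proof of Lemma 4.3.* We have $D=\{y:w(y)\ge0,\ y-w(y)e\in K\}$, which gives the first two assertions. If $x^*\in N_K(x)$ and $\lambda=\max(x^*(e),0)$, then $x^*-\lambda w\in N_D(x)$. This gives (4.2), and the strong CHIP follows because $w\in N_C(x)$. Finally, $\operatorname{cone}(C-D)$ contains $-e$ but not $e$. $\square$

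*Proof of Theorem 4.1.* Assume (ii), and let $(f,g)$ be as in (i). If $\operatorname{cone}(C-\operatorname{dom}g)=X$, apply Proposition 2.1(i). Otherwise every nonempty sublevel set of every function $f+g-u$ is marginal, and Proposition 2.1(ii) applies.

Conversely, let $K$ be marginal and not weakly compact. We may assume that $0\in K$. If $\operatorname{cone}(C-K)$ is not a closed subspace, apply Theorem 3.1 to $(C,K)$, which has the strong CHIP since $K\subset C$. Otherwise $C$ lies in a proper closed subspace, so some $w\ne0$ vanishes on $C$. Then apply Theorem 3.1 to the pair given by Lemma 4.3. $\square$

*Proof of Theorem 4.2.* Assume (ii), and let $(C,D)$ have the strong CHIP. Either $D$ meets $\operatorname{int}C$, so that (1.3) holds, or $C\cap D$ lies in the boundary of $C$. Proposition 2.1 applies in both cases.

Conversely, let $K$ be a closed convex subset of the boundary which is not weakly compact and does not lie in a line. We may assume that $0\in K$.

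Suppose that $\operatorname{int}C\ne\emptyset$, or that $\operatorname{aff}C$ is closed and proper. Then some $w\ne0$ is nonpositive on $C$ and vanishes on $K$. Take $D=K+\mathbb R_+e$ from Lemma 4.3. Take $(x_i)$ and $u$ from Lemma 3.5 with all $v_j=0$, and put $W_n=nw$. By Proposition 3.7, $(C,D')$ has the strong CHIP. It is not exact, by part (a), because $e\in D$ and $W_n(e)\to+\infty$.

In the remaining case, the subspace $\operatorname{aff}C=\operatorname{cone}(C-C)$ is not closed. The set $C$ is not weakly compact and does not lie in a line. So Lemmas 3.4 and 3.5 apply to the pair $(C,C)$, and they give $(v_j)$, $(x_i)$ and $u$.

The sequence $\big((3/2)^jv_j\big)$ is unbounded, since otherwise $\sum_jv_j$ would converge in $X^*$, contrary to (3.2). By the uniform boundedness principle there are $e\in X$, indices $j_1<j_2<\cdots$ and signs such that

$$W_n=\pm(3/2)^{j_n}v_{j_n}\quad\text{satisfies}\quad W_n(e)\to+\infty.$$

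For $x\in C$ and large $n$, (3.3) gives $2^n|W_n(x)|\le(3/4)^{j_n}$. Thus (3.7) holds on $C$ with limit $0$, and (3.8) follows from (3.6). Apply Proposition 3.7 with $D=X$. As before, $(C,D')$ has the strong CHIP and is not exact. $\square$

When (4.1) fails, the boundary no longer decides the question. This is why Theorem 4.1 is stated with marginal subsets.

**Proposition 4.4.** *James' space contains a bounded closed convex set $C$ which has empty interior and is not weakly compact, but whose marginal subsets are all weakly compact. Consequently, $C$ satisfies statement* (i) *of Theorem 4.2 but not statement* (ii).

*Proof of Proposition 4.4.* James' space $J$ consists of the real null sequences for which

$$\|x\|=\sup_{p_1<\dots<p_m}\Big(\sum_{l<m}(x_{p_{l+1}}-x_{p_l})^2\Big)^{1/2}<+\infty.$$

We have $|x_n|\le\|x\|$, and the unit vectors form a shrinking basis [9]. Hence finitely supported vectors are dense, and a bounded sequence which converges coordinatewise to an element of $J$ converges weakly. Put

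$$F(x)=\|x\|+\sum_n2^{-n}x_n^2+\sum_n\max(-x_n,0),\qquad C=\{F\le1\}.$$

The function $F$ belongs to $\Gamma_0(J)$ and is strictly convex on its domain. It is infinite at $y-\varepsilon(1/n)_n$ whenever $y$ is finitely supported and $\varepsilon>0$, so $C$ has empty interior. The vectors $(\frac12,\dots,\frac12,0,0,\dots)$ lie in $C$ and have no weak cluster point, so $C$ is not weakly compact.

Let $K\subset C$ be closed, convex and not weakly compact. We show that it is not marginal. By strict convexity, $F(p)<1$ for some $p\in K$. Thus $F\le1-\delta$ on $(p+K)/2$, for some $\delta\in(0,1)$. By the Eberlein–Šmulian theorem, this subset of $K$ contains a sequence $(y^i)$ without weakly convergent subsequences. We may assume that it converges coordinatewise to a sequence $\xi$.

The sequence $\xi$ has finite square variation, so it has a limit $\lambda$. We have $\lambda\ne0$, since $\xi\notin J$. Fatou's lemma gives $\sum_n\max(-\xi_n,0)\le1$, so $\lambda>0$. Choose $N$ with $\xi_n>\lambda/2$ for $n>N$, and put $\varepsilon=\min\big(\lambda/2,\ \delta/(N+4)\big)$.

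Let $z$ be finitely supported, with $\|z\|\le\varepsilon$. For large $i$, we have $y^i_n>\lambda/2$ at every $n>N$ in the support of $z$. Estimating the three terms of $F$ separately gives

$$F(y^i+z)\le F(y^i)+\varepsilon+3\varepsilon+N\varepsilon\le1.$$

Thus $z\in C-K$. By Lemma 3.3, $C-K$ is a neighborhood of $0$, so $K$ is not marginal.

The last assertion follows from Theorem 4.1, since $C$ is its own boundary. $\square$

For an arbitrary closed convex $C$, Proposition 2.1 shows that statement (i) of Theorem 4.2 holds whenever each marginal subset is weakly compact or lies in a line. We do not decide whether this condition is necessary in every Banach space when (4.1) fails.

## 5. Convex functions with boundary half-lines

In a Euclidean space, the question of [7] can be answered for each individual $f\in\Gamma_0(X)$. Consider an open half-line $\{x_0+te:t>0\}$, with $e\ne0$, contained in $\operatorname{dom}f\setminus\operatorname{int}\operatorname{dom}f$. Put $p(t)=f(x_0+te)$. Call the half-line *critical* if

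$$p(t)-\gamma t\ \text{ has a finite limit as }t\to+\infty,\text{ for some }\gamma\in\mathbb R, \tag{5.1}$$

$$\partial p(t)=\{c(e):c\in\partial f(x_0+te)\}\qquad\forall t>0. \tag{5.2}$$

Condition (5.1) says that the graph of $p$ has an asymptote. When $p$ is differentiable, (5.2) says only that $f$ is subdifferentiable along the half-line.

**Theorem 5.1.** *Let $X$ be a Euclidean space and $f\in\Gamma_0(X)$. Every pair $(f,g)$ which obeys the sum rule is exact if and only if $f$ has no critical half-line.*

*Proof of Theorem 5.1.* Suppose that $(f,g)$ obeys the sum rule and that (1.2) fails at some $u$. Replacing $g$ by $g-u$, we may take $u=0$. By the proof of Proposition 2.1, $h=f+g$ is bounded below and does not attain its infimum, and $\operatorname{dom}h$ misses $\operatorname{int}\operatorname{dom}f$.

The nonempty sublevel sets of $h$ are therefore unbounded. So $h$ is nonincreasing in some direction $e\ne0$ [12, section 8]. Take $x_0$ in the relative interior of $\operatorname{dom}h$. The whole half-line $x_0+\mathbb R_+e$ lies in this relative interior.

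The convex functions $p(t)=f(x_0+te)$ and $q(t)=g(x_0+te)$ have a bounded sum on $\mathbb R_+$. Their asymptotic slopes are thus finite and opposite, say $\gamma$ and $-\gamma$. The functions $p(t)-\gamma t$ and $q(t)+\gamma t$ are nonincreasing and have a bounded sum, so both converge. This is (5.1).

For $t>0$, let $I_f\subset\partial p(t)$ and $I_g\subset\partial q(t)$ be the images of $\partial f(x_0+te)$ and $\partial g(x_0+te)$ under $c\mapsto c(e)$. The chain rule [12, Theorem 23.9] applies to $h$, because the line meets the relative interior of its domain. Together with (1.1), it gives

$$\partial p(t)+\partial q(t)=\partial(p+q)(t)=I_f+I_g.$$

Since $\partial p(t)$ and $\partial q(t)$ are compact intervals, $I_f$ must contain both endpoints of $\partial p(t)$. As $I_f$ is convex, (5.2) follows, and the half-line is critical.

Conversely, suppose that a critical half-line exists, and move the origin to one of its points. Some $w\ne0$ is nonpositive on $\operatorname{dom}f$, and $w(e)=0$ because small multiples of $\pm e$ lie in $\operatorname{dom}f$. Choose $b\in X$ with $w(b)=1$ and $\ell\in X^*$ with $\ell(e)=1$. Subtracting an affine function from $f$ affects neither (1.1) nor exactness, so we may assume that $p(t)=f(te)\to0$ as $t\to+\infty$. By convexity, $p\ge0$.

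Put $K=\mathbb R_+e$, $D=K+\mathbb R_+b$, $x_i=ie$ and $W_n=nw$. The sequence $(x_i)$ is escaping, since $\ell(x_i)\to+\infty$, and (3.7) and (3.8) hold trivially. Let $g=\iota_D+\psi$, with $\psi$ given by (3.9). Then $\operatorname{dom}(f+g)=K$.

Let $x=te\in K$ and $x^*\in\partial(f+g)(x)$. By Lemma 3.6(b), $t$ minimizes $p(\tau)+\psi_x(\tau e)-\tau x^*(e)$ over $\tau\ge0$. The function $p$ is finite near $t$, and $\psi_x$ is continuous. So (5.2) gives $c\in\partial f(x)$ and $d\in\partial\psi_x(x)$ with $x^*-c-d\in N_K(x)$. By (4.2),

$$x^*\in(c+\mathbb R_+w)+\big(d+N_D(x)\big)\subset\partial f(x)+\partial g(x).$$

Thus $(f,g)$ obeys the sum rule.

Since $f+g\ge0$, exactness would give a functional $c$ satisfying (3.10). Take there $x=x_i$ and $y=x_i+tb$. We have $f(x_i)\to0$ and $-W_n(b)\to-\infty$. So Lemma 3.6(c), applied to $\psi$ with $s=0$, yields $-c(b)\le r$ for every real $r$. This is impossible, and $(f,g)$ is not exact. $\square$
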